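# Optimal Weights for Privacy-Aware Agents from a Single Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of a platform that computes a differentially private weighted mean and must keep its data providers willing to participate. Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani showed that the optimal weights are equal for the agents with the lowest privacy costs, and inversely proportional to cost for the others. Their proof combines monotonicity and positivity results with the Karush–Kuhn–Tucker (KKT) conditions, and treats separately the case in which Slater's condition fails.

We give a self-contained proof that consists of one transfer of weight between two agents. It needs no concavity, differentiability or continuity of the agents' benefit function, and it covers both of their participation models at once.

## 1 Introduction

A person who contributes data to a study loses some privacy, but may gain from the study being accurate. The platform running the study can protect a reluctant contributor by giving her data less weight. Unequal weights, however, make the estimate noisier, and therefore less valuable to everyone. The weight that an agent will accept thus depends on the weights of all the others.

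Cummings et al. [2023] model this situation and determine the shape of the optimal weights. They handle the dependence between agents with Lagrange multipliers. Our goal is to show that this is unnecessary, because the dependence works in the platform's favor: *a change that lowers the variance cannot lower the weight that any agent will accept.* To improve a solution, it is therefore enough to respect the agents' current limits.

### 1.1 Summary of contributions

- In Section 5, we state the main theorem of Cummings et al. (their Theorem 1) for an arbitrary non-increasing benefit function. The complete proof, in Appendix A.1, uses no auxiliary result. The monotonicity and positivity properties that the original proof takes as inputs then follow as consequences.
- In Section 6, we obtain their characterization for privacy-constrained agents (their Theorem 2) as the special case of a constant benefit function.

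## 2 Related work

The closest work is that of Cummings et al. [2023], to whom both models and both characterizations are due. Theirs is the only earlier proof of the quasi-linear characterization that we know. It orders the weights by one exchange argument, orders the incurred privacy costs by a second, and deduces that the weights are positive. A third perturbation handles programs that are not strictly feasible. For the remaining programs, the KKT conditions give two possible forms for each weight, and the ordering of incurred costs shows that a threshold separates them. Our transfer is of the same kind as those in their Claims 2 and 3. What we add is the observation that one such transfer, taken from an agent of maximum weight, already determines the solution, so that all the other steps can be dropped.

Pooling of low-cost agents appears earlier in Chen et al. [2018], where data is purchased. For fixed privacy budgets, capped weights appear in Fallah et al. [2024] and Chaudhuri et al. [2025]. The latter also compute the optimal noise level, using an exchange lemma, quasi-convexity and a recursion. Cyffers and Ziani [2026] use the capped form to bound the gains from personalization. In these results on capped weights, an agent's budget does not depend on the accuracy of the estimate.

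The tools we use are classical. Transfers from a larger share to a smaller one are the Pigou–Dalton transfers of inequality theory [Dalton, 1920]. Giving each agent the smaller of a common level and a fixed personal cap is the constrained equal awards rule, which minimizes variance [Schummer and Thomson, 1997]. The condition that each agent is either at her cap or at the maximum is the bottleneck condition of max-min fairness [Bertsekas and Gallager, 1992, Section 6.5]. We claim no novelty for fixed caps. Our point is that the elementary argument survives when the caps depend on the solution.

## 3 Differential Privacy Preliminaries

A randomized mechanism is *$\varepsilon$-differentially private with respect to agent $i$* if changing only her data multiplies the probability of any set of outputs by at most $e^{\varepsilon}$.

Let $d_1,\dots,d_n$ be i.i.d. data points of variance $\sigma^2$, lying in an interval of length one. Let $Z$ be independent Laplace noise with density $\frac{\eta}{2}e^{-\eta|z|}$. For a weight vector $\mathbf w$ in
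$$\Delta=\Big\{\mathbf w\in\mathbb R^n:\ w_i\ge 0\text{ for all } i,\ \ \sum_{i=1}^n w_i=1\Big\},$$
the estimator $\sum_i w_id_i+Z$ is unbiased and has variance
$$V(\mathbf w)=\sigma^2\sum_{i=1}^n w_i^2+\frac{2}{\eta^2}.$$
It is $w_i\eta$-differentially private with respect to agent $i$ [Dwork et al., 2006]. These facts only motivate the programs below; the proofs use just the formula for $V$.

## 4 Model

The platform minimizes $V$ subject to the agents' participation. We fix $\eta>0$ and $\sigma>0$. Both conditions are implicit in the original theorem: $V$ is undefined for $\eta=0$, and every feasible vector is optimal for $\sigma=0$.

### 4.1 Quasi-Linear Agents

Agent $i$ incurs a privacy cost $c_iw_i\eta$, where $0\le c_1\le\dots\le c_n$. She receives a benefit $f(V(\mathbf w))$ and has an outside option worth $o$. The platform solves
$$\min_{\mathbf w\in\Delta}\ V(\mathbf w)\qquad\text{s.t.}\qquad c_iw_i\eta\le f(V(\mathbf w))-o\quad\text{for all } i. \tag{1}$$
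This is Program (6) of Cummings et al. They take $f$ to be decreasing, concave and differentiable. We need only the following.

**Assumption 1.** *The real-valued function $f$ is non-increasing.*

### 4.2 Privacy-Constrained Agents

Here agent $i$ tolerates a privacy loss of at most $\tau_i$, where $\tau_1\ge\dots\ge\tau_n>0$. The platform solves
$$\min_{\mathbf w\in\Delta}\ V(\mathbf w)\qquad\text{s.t.}\qquad w_i\eta\le\tau_i\quad\text{for all } i. \tag{2}$$
This is Program (9) of Cummings et al.

## 5 The Optimal Weights under the "Quasi-Linear" Model

**A semi-closed form.** Throughout, we read $K/c_i$ as $+\infty$ whenever $c_i=0$, even if $K=0$.

**Theorem 1.** *Let $\mathbf w$ be any optimal solution to Program (1), and set*
$$W=\max_k w_k,\qquad K=\frac{f(V(\mathbf w))-o}{\eta}.$$
*Then*
$$w_i=\min\{W,\ K/c_i\}\qquad\text{for all } i. \tag{3}$$
*In particular, there is $t\in\{1,\dots,n\}$ such that $w_i=W$ for $i\le t$ and $w_i=K/c_i$ for $i>t$.*

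*Proof sketch.* An agent who is below both $W$ and $K/c_i$ can take a little weight from an agent at $W$. This lowers the variance, so the benefit does not fall and everyone still participates. That contradicts optimality. Appendix A.1 gives the complete proof. ∎

If $f$ is continuous, as in the original setting, the feasible set is compact, so an optimal solution exists whenever the program is feasible.

**Consequences for the optimal solution.** The following properties can be read off (3); see Appendix B.

**Corollary 1.** *Program (1) has at most one optimal solution. It satisfies $w_1\ge\dots\ge w_n$ and $c_1w_1\le\dots\le c_nw_n$. If $c_1>0$, all its weights are positive.*

The condition $c_1>0$ cannot be dropped from the last statement. Take $\sigma=\eta=1$, $(c_1,c_2)=(0,1)$, $o=0$ and $f(v)=(3-v)/4$. For $\mathbf w=(1-x,x)$, the second constraint reads $x\le x(1-x)/2$, so $(1,0)$ is the only feasible vector. Our proof of Theorem 1 does not rely on positivity, and it covers such instances.

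**Optimizing over $\eta$.** If $(\mathbf w,\eta)$ is jointly optimal, then $\mathbf w$ is optimal for that $\eta$, so Theorem 1 applies. By the definition of $K$, the participation constraint of every agent $i>t$ is tight. This is the additional fact that Cummings et al. extract from their proof to guide the search for $\eta$.

## 6 The Optimal Weights under the "Privacy-Constrained" Model

Since Assumption 1 allows $f$ to be constant, the second model needs no separate analysis.

**Theorem 2.** *Let $\mathbf w$ be any optimal solution to Program (2), and set $W=\max_k w_k$. There is $t\in\{1,\dots,n\}$ such that $w_i=W$ for $i\le t$ and $w_i=\tau_i/\eta$ for $i>t$.*

The substitution that gives this result is in Appendix A.2.

## Appendix A: Proofs of the Two Theorems

### A.1 Proof of Theorem 1

Feasibility gives $0\le c_kw_k\le K$, and hence $w_k\le\min\{W,K/c_k\}$, for every $k$. Suppose that the last inequality is strict for some agent $i$, and choose $\delta>0$ with
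$$w_i+\delta<\min\{W,\ K/c_i\}.$$
Pick $j$ with $w_j=W$; then $j\ne i$. Let $\tilde{\mathbf w}$ be obtained from $\mathbf w$ by moving weight $\delta$ from $j$ to $i$. Since $\delta<W$, we have $\tilde{\mathbf w}\in\Delta$. The variance drops:
$$V(\mathbf w)-V(\tilde{\mathbf w})=\sigma^2\big(w_i^2+W^2-(w_i+\delta)^2-(W-\delta)^2\big)=2\sigma^2\delta\,(W-w_i-\delta)>0.$$
Only agent $i$ gained weight, and she remains below $K/c_i$. As $f$ is non-increasing, every $k$ therefore satisfies
$$c_k\tilde w_k\eta\ \le\ K\eta\ =\ f(V(\mathbf w))-o\ \le\ f(V(\tilde{\mathbf w}))-o .$$
So $\tilde{\mathbf w}$ is feasible and strictly better than $\mathbf w$, a contradiction. This proves (3).

Finally, $K/c_i$ is non-increasing in $i$, and it is at least $W$ for any agent of weight $W$. Take $t$ to be the largest index with $K/c_t\ge W$. ∎

### A.2 Proof of Theorem 2

Program (2) is Program (1) with $c_i=1/\tau_i$, $f\equiv1$ and $o=0$. Theorem 1 applies with $K=1/\eta$, so that $K/c_i=\tau_i/\eta$. ∎

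## Appendix B: Proof of Corollary 1

Two optimal solutions have the same variance, and hence the same $K$. By (3), the one with the weakly larger $W$ is at least as large in every coordinate. Both sum to one, so they are equal.

The weights are non-increasing by (3). The products $c_iw_i=\min\{c_iW,K\}$ are non-decreasing because the $c_i$ are. If $c_1>0$, then $K\ge c_1w_1=c_1W>0$, so (3) gives $w_i>0$ for all $i$. ∎
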